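\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dt}{\widetilde d}
\newcommand{\Vh}{\widehat V}
\title{Random-Sign IBLTs on Arbitrary Mappings:\\ The Price of a Worst-Case Sizing Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A random-sign Invertible Bloom Lookup Table (IBLT) with $M$ cells and $k$ cells per key gives an estimate of the set-difference size $d$ that is unbiased on every mapping of keys to cells. Wu's rule for turning this estimate into an upper bound after decoding failure meets its target risk $u$ only on average over uniformly random mappings. We ask how much extra capacity a rule that reads the counts must request on a uniformly random mapping, if it has to meet the target risk on every mapping.

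We fix $k\ge3$ and the number $L$ of counts per cell and let $M\to\infty$. We construct rules that are valid at every size, and prove lower bounds in deep overload, $d\ge(M/u)^6$. In that range and for fixed $u$, the smallest margin that a valid rule can keep with probability tending to one is asymptotically $\sqrt k$ times the average-case margin. Drawing an independent sign in each of a key's cells removes this factor and leaves peeling unchanged. When $u\to0$ at most polynomially fast, the original encoding pays a second relative cost, of order $u^{-2/L}\ln M/M$, and we find the leading constant wherever one cost dominates. At $u=M^{-\beta}$, this encoding can keep the ratio of the upper bound to $d$ bounded exactly when $L>2\beta$. Weaker lower bounds hold at finite size. For example, with the original encoding, $L=1$ and $u=0.01$, every valid rule overshoots $d$ by at least 1250 at least half of the time, for all $M$ and $d$.
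\end{abstract}

\section{Introduction}\label{sec:intro}
In set reconciliation, two parties holding sets $A$ and $B$ want to list $A\triangle B$ with little communication. An Invertible Bloom Lookup Table (IBLT)~\cite{gm,eguv} adds each key to $k$ of $M$ cells. Subtracting the two tables leaves the $d=|A\triangle B|$ differing keys, and peeling recovers them with high probability if $d$ is small enough. Since $d$ is unknown, a self-sizing protocol~\cite{wu-self} starts with a small table. If peeling fails, the receiver computes an upper bound $U$ on $d$ from the counts of that table and requests a second table sized for $U$. The event $U<d$ is a \emph{miss}, and $(U-d)/d$ is the \emph{extra capacity}.

Wu~\cite{wu} multiplies the contribution of each key by a random sign. The normalized sum of squared counts $\dt$ is then an unbiased estimate of $d$ on \emph{every fixed mapping} of keys to cells. Wu's Skellam rule has a miss probability, given failure, that is asymptotically at most the target risk $u$, uniformly in $d$. For $d\gg\sqrt M$ it adds to $\dt$ a margin of about $z_u\sqrt{2/M}\,d$, where $z_u$ is the upper $u$ quantile of the standard Gaussian.

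The risk guarantee, unlike the unbiasedness, is an average over uniformly random mappings. If all keys select the same $k$ cells, then $\dt$ is the square of one sum of signs, and for large $M$ and $d$ the rule misses with probability about $0.68$. A guarantee on every mapping would need no assumption on the cell hash. It would survive any selection that depends only on the mapping, and it would cover keys chosen by someone who knows the cell hash but not the signs. Appendix~F.6 of~\cite{wu} obtains such a guarantee by storing $L$ independently signed counts per cell and doubling the estimate. This takes about $20\ln(1/u)$ counts per cell, or 272 for $u=10^{-6}$, and has extra capacity near 100\%. We determine how far this can be improved.

There are two ways for a bad mapping to pass for a typical one. The first is \emph{hidden load}. Many keys occupy the same few cells, and their signs happen to cancel down to the size of the largest ordinary count. The second is \emph{hidden blocks}. Most keys use one of about $M/k$ disjoint blocks of cells, so the counts in a block are strongly correlated and the variance of $\dt$ is almost $k$ times its usual value. A receiver who does not know the blocks cannot reliably detect this. Our upper bounds show that, to first order, no other mapping does more damage than these two together.

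\paragraph{Main results and contributions.}
We fix $k\ge3$ and $L\ge1$, assume fully independent signs, and consider rules that read the counts. We construct rules that meet the target risk on every mapping for all $M>k$ and all $d$. As $M\to\infty$ with $d\ge(M/u)^6$, we obtain the following sharp results.
\begin{itemize}
\item For fixed $u$, the best margin that holds with probability tending to one is asymptotically $z_u\sqrt{2k/(LM)}\,d$. If a key draws a separate sign in each of its cells, it is $z_u\sqrt{2/(LM)}\,d$ (Theorem~\ref{thm:fixed}). One count per cell then gives a guarantee on every mapping with the same first-order margin as the Skellam rule.
\item For $u\to0$ at most polynomially fast, the encoding of~\cite{wu} has a second cost. For $L=1$ it is an extra capacity of $4k\ln M/(\pi Mu^2)$, and it takes over when $u$ falls below the order of $(\ln M/M)^{1/4}$ (Theorem~\ref{thm:small}).
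\item For $u=M^{-\beta}$ we find the optimal limiting ratio $U/d$ for both encodings (Theorem~\ref{thm:ratio}). With the encoding of~\cite{wu}, $\lfloor2\beta\rfloor+1$ counts per cell give ratio $1$, and any fewer give ratio $\infty$.
\end{itemize}
For that encoding, Proposition~\ref{prop:finite} also gives lower bounds outside deep overload.

\paragraph{Structure of the paper.}
Section~\ref{sec:model} sets up the model and states the theorems. Section~\ref{sec:upper} constructs the rules. Sections~\ref{sec:load} and~\ref{sec:blocks} prove the lower bounds from hidden load and hidden blocks. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover related work and the scope of the results. The appendices prove four technical lemmas.

\section{Model and the price of mapping-wise validity}\label{sec:model}
We define the two encodings and the guarantee, and then state the results. Throughout, $k\ge3$ and $L\ge1$ are fixed, $M>k$, $u\in(0,1/2)$, and limits are taken as $M\to\infty$. Constants $c$ may change from line to line. They depend on $k$, $L$ and the parameters that a statement fixes.

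\subsection{The count array and the two encodings}
A \emph{mapping} $\mathcal G=(S_1,\dots,S_d)$ assigns a $k$-subset of $[M]$ to each of $d\ge2$ differing keys, with repetition allowed. Let $D_v$ be the degree of cell $v$, so that $\sum_vD_v=kd$. Under ideal peeling, the failure event $F$ is that $\mathcal G$ has a nonempty 2-core. It holds if two keys have the same subset. It also holds if $d>M$, because each peeled key empties a cell. In the \emph{uniform mapping} the $S_i$ are independent and uniform. Probabilities not conditioned on $\mathcal G$ refer to the uniform mapping unless we say otherwise.

Each cell stores $L$ counts. The counts of the difference table form the $M\times L$ array
\[
C_{v\ell}=\sum_{i:\,v\in S_i}\varepsilon_{iv\ell},
\]
where the $\varepsilon_{iv\ell}$ are uniform signs independent of the mapping. The side of the difference to which a key belongs is absorbed into its signs~\cite[Proposition~3.2]{wu}. We consider two encodings.
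\begin{itemize}
\item \emph{Shared signs}, as in~\cite{wu}: $\varepsilon_{iv\ell}=\varepsilon_{i\ell}$, independent over $(i,\ell)$. We put $\kappa=k$.
\item \emph{Cellwise signs}: the $\varepsilon_{iv\ell}$ are independent over $(i,v,\ell)$. We put $\kappa=1$.
\end{itemize}
In both cases each independent sign enters $\kappa$ cells. The key sum and checksum of a cell are signed like its first count. In a pure cell, multiplying the key sum by that count returns the key, and all its signs can then be recomputed. Hence the two encodings have the same fields and the same ideal peeling process.

We write $C_v$ for row $v$, $|C_v|$ for its Euclidean norm, and $\|\cdot\|$ for the Frobenius norm. The estimate $\dt=\|C\|^2/(kL)$ has mean $d$ on every mapping.

\subsection{Mapping-wise validity}
A \emph{rule} is a possibly randomized map from $C$ to $U\in[0,\infty]$. It may depend on $M,k,L,u$ and the encoding.

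\begin{definition}[Mapping-wise validity]
A rule is \emph{valid} at risk $u$ if $\Pr(U<d\mid\mathcal G)\le u$ for every $d$ and every mapping $\mathcal G$ of $d$ keys on which peeling fails.
\end{definition}

We require safety on all failed mappings, but measure cost only under the uniform mapping. Let $\Phi$ be the standard Gaussian CDF, $z_u=\Phi^{-1}(1-u)$, and
\[
q(p)=2\bigl(p\,\Gamma(1+L/2)\bigr)^{2/L}.
\]
Then $\Pr(\chi^2_L\le q(p))\sim p$ as $p\to0$, and $q(p)=\pi p^2/2$ for $L=1$. The two costs are
\begin{equation}
e_1=z_u\sqrt{\frac{2\kappa}{LM}},\qquad e_2=\frac{2\kappa\ln M}{M\,q(u)}.\label{eq:costs}
\end{equation}

\subsection{The optimal extra capacity}
In part (ii) of each theorem, the rule is any valid rule chosen separately for each $M$, and $d=d(M)\ge(M/u)^6$. Failure is certain in this range.

\begin{theorem}[Fixed risk]\label{thm:fixed}
Fix $u$ and $\eta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
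\item There is a rule, valid for every $M$, such that uniformly in $d\ge2$,
\[
\Pr\bigl(U\le\dt+(1+\eta)e_1d+c\ln^2M\bigm|F\bigr)\to1.
\]
\item For every valid rule and $d\ge(M/u)^6$, we have $\liminf\Pr\bigl(U>\dt+(1-\eta)e_1d\bigr)>0$.
\end{enumerate}
\end{theorem}

When $u\to0$, the fluctuation of $\dt$ is small compared with the margin, and we can compare $U$ directly with $d$.

\begin{theorem}[Vanishing risk]\label{thm:small}
Let $u\to0$ with $u\ge M^{-O(1)}$, and fix $\eta,t\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item There is an explicit rule, valid for every $M$, such that uniformly in $d\ge2$,
\[
\Pr\bigl(U-d\le(1+\eta)(e_1+e_2)d+c\,u^{-2/L}\ln^2M\bigm|F\bigr)\to1.
\]
\item For every valid rule and $d\ge(M/u)^6$,
\begin{align}
\Pr\bigl(U-d\le(1-\eta)e_1d\bigr)&\to0,\label{eq:low1}\\
\limsup\Pr(U-d\le t\,e_2d)&\le t^{L/2}.\label{eq:low2}
\end{align}
For cellwise signs, \eqref{eq:low2} is asserted only when $e_2\to0$.
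\end{enumerate}
\end{theorem}

In the range of part (ii), the additive term in part (i) is $o(e_2d)$. The least extra capacity that can hold with probability tending to one therefore lies asymptotically between $\max(e_1,e_2)$ and $e_1+e_2$. The two bounds agree to first order unless $u$ is of order $(\ln M/M)^{L/4}$, where they differ by at most a factor of two.

\begin{theorem}[Number of counts per cell]\label{thm:ratio}
Let $u=M^{-\beta}$ with $\beta>0$ fixed, and put $j=\lfloor2\beta/L\rfloor$. Let $r^*=k/(k-\kappa j)$ if $\kappa j<k$, and $r^*=\infty$ otherwise.
\begin{enumerate}[label=(\roman*)]
\item If $r^*<\infty$, an explicit valid rule has $\Pr(U\le rd)\to1$ for every fixed $r>r^*$, uniformly in $d>M$.
\item For every valid rule and $d\ge(M/u)^6$, we have $\Pr(U\le rd)\to0$ for every fixed $r\in(0,r^*)$.
\end{enumerate}
\end{theorem}

With shared signs the ratio jumps from $1$ to $\infty$ at $\beta=L/2$. With cellwise signs it climbs through $1,\frac k{k-1},\frac k{k-2},\dots,k$ and becomes infinite at $\beta=kL/2$.

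\section{Sizing rules that are valid on every mapping}\label{sec:upper}
The rules read two further statistics from the counts:
\[
\Vh=\frac1{3L}\sum_{v,\ell}C_{v\ell}^2(C_{v\ell}^2-1),\qquad R=\bigl(\max_v|C_v|+\sqrt L\bigr)^2.
\]
A sum of $D$ signs has fourth moment $3D^2-2D$, so $\Vh$ is unbiased for $V=\sum_vD_v(D_v-1)$. This quantity controls the variance of $\dt$. The statistic $R$ controls the largest degrees. In the first two subsections the mapping is fixed and only the signs are random.

\subsection{Two inequalities on a fixed mapping}
\begin{lemma}[A heavy cell rarely has small counts]\label{lem:ball}
For every cell $v$ and $p>0$,
\[
\Pr\bigl((|C_v|+\sqrt L)^2\le q(p)D_v\bigr)\le p.
\]
\end{lemma}
\begin{proof}
The event is empty if $D_v=0$. Otherwise put $r^2=q(p)D_v$. The row $C_v$ lies in a coset of $2\mathbb Z^L$, and each point has probability at most $(2/(\pi D_v))^{L/2}$. The cubes of side $2$ centered at the points of norm at most $r-\sqrt L$ have disjoint interiors and lie in the ball of radius $r$. The probability is therefore at most
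\[
\frac{\pi^{L/2}r^L}{2^L\,\Gamma(1+L/2)}\Bigl(\frac2{\pi D_v}\Bigr)^{L/2}=p.\qedhere
\]
\end{proof}

Each independent sign enters at most $\kappa$ rows. Finner's generalized H\"older inequality~\cite{finner} therefore gives, for all nonnegative functions $f_v$,
\begin{equation}
\E\prod_vf_v(C_v)\le\prod_v\bigl(\E f_v(C_v)^\kappa\bigr)^{1/\kappa}.\label{eq:finner}
\end{equation}
The next lemma is a standard consequence, in the spirit of the tail bounds for read-$k$ families~\cite{glss}.

\begin{lemma}[Sums over cells]\label{lem:sum}
Let $Z_v\ge0$ be functions of $C_v$ with $\E Z_v\le a$, and let $\sigma^2=\sum_v\Var Z_v$. Then $\Var\sum_vZ_v\le\kappa\sigma^2$, and for $x>0$,
\[
\Pr\Bigl(\sum_v(\E Z_v-Z_v)>\sqrt{2\kappa\sigma^2x}+\frac{\kappa ax}3\Bigr)\le e^{-x}.
\]
\end{lemma}
\begin{proof}
The centered variable $\E Z_v-Z_v$ is at most $a$. By Bennett's bound, its log moment generating function at $\theta\in(0,3/a)$ is at most $\theta^2\Var Z_v/(2-2\theta a/3)$. By~\eqref{eq:finner}, that of the sum is at most $\kappa\sigma^2\theta^2/(2-2\kappa\theta a/3)$ for $0<\theta<3/(\kappa a)$. Letting $\theta\to0$ gives the variance bound. The sub-gamma tail inequality~\cite[Section~2.4]{blm} gives the rest.
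\end{proof}

\subsection{The rules and their miss probability}
We set aside a few cells of largest degree and bound the total degree of the others. For $0\le m<M$ and $p\in(0,1)$, put $x=\ln(1/p)$ and
\[
B_m(p)=\dt+\frac2k\sqrt{\frac{\kappa x\Vh}{L}}+\frac{16\kappa xR}{k\,q(p^{\kappa/(m+1)})}.
\]

\begin{proposition}[Total degree outside the heaviest cells]\label{prop:light}
Let $W$ consist of all cells except $m$ of largest degree, with ties broken by index. With probability at least $1-3p$, we have $\frac1k\sum_{v\in W}D_v\le B_m(p)$.
\end{proposition}
\begin{proof}
Let $\tau=\max_{v\in W}D_v$ and $V_W=\sum_{v\in W}D_v(D_v-1)$. We use three events, each of which fails with probability at most $p$.

First, $m+1$ cells have degree at least $\tau$. If $R\le q(p')\tau$, the event of Lemma~\ref{lem:ball} with parameter $p'$ occurs in all of them. By~\eqref{eq:finner} this has probability at most $(p')^{(m+1)/\kappa}$. Our first event is thus $\tau\le R/q(p^{\kappa/(m+1)})$.

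Second, let $Z_v$ be the contribution of cell $v\in W$ to $\Vh$. It has mean $D_v(D_v-1)\le\tau^2$, and it vanishes if $D_v\le1$. If $D_v\ge2$, then
\begin{equation}
\E Z_v^2\le\tfrac19\E C_{v1}^8\le\tfrac{105}9D_v^4\le24\tau^2D_v(D_v-1).\label{eq:eighth}
\end{equation}
Lemma~\ref{lem:sum} gives the second event, $V_W\le\Vh+\tau\sqrt{48\kappa xV_W}+\kappa\tau^2x/3$. Solving this quadratic inequality yields
\begin{equation}
\sqrt{V_W}\le\sqrt{\Vh}+7.6\,\tau\sqrt{\kappa x}.\label{eq:V}
\end{equation}

Third, $|C_v|^2/L$ has mean $D_v$ and variance $2D_v(D_v-1)/L$. Lemma~\ref{lem:sum} over $W$ gives the third event,
\[
\sum_{v\in W}D_v\le k\dt+2\sqrt{\kappa xV_W/L}+\kappa\tau x/3.
\]
By~\eqref{eq:V}, the right side is at most $k\dt+2\sqrt{\kappa x\Vh/L}+16\kappa\tau x$. The bound on $\tau$ completes the proof.
\end{proof}

\begin{corollary}[Two explicit rules]\label{cor:rules}
For every $M>k$, both of the following rules are valid at risk $u$:
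\begin{align}
U&=B_\kappa(\delta u/3)+\frac{\kappa R}{k\,q((1-\delta)u)}&&\text{(either encoding, $0<\delta<1$)},\label{eq:ruleA}\\
U&=\frac k{k-j}\,B_j(u/3)&&\text{(cellwise signs, $0\le j<k$)}.\label{eq:ruleB}
\end{align}
\end{corollary}
\begin{proof}
For~\eqref{eq:ruleA}, apply Lemma~\ref{lem:ball} to one cell of largest degree. Except with probability $(1-\delta)u$, the $\kappa$ cells set aside have total degree at most $\kappa R/q((1-\delta)u)$. For~\eqref{eq:ruleB}, the $j$ cells set aside have total degree at most $jd$. In both cases, combine this with Proposition~\ref{prop:light} and $\sum_vD_v=kd$.
\end{proof}

Both rules take one pass over the counts.

\subsection{Extra capacity under the uniform mapping}
Let $\lambda=kd/M$ be the mean degree. Appendix~\ref{app:typical} proves the following lemma.

\begin{lemma}[Typical values after failure]\label{lem:typical}
Fix $\delta>0$. Given $F$, with probability tending to one uniformly in $d\ge2$,
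\[
R\le(2+\delta)\lambda\ln M+c\ln^2M,\qquad
\max\bigl(\sqrt V,\sqrt{\Vh}\bigr)\le(1+\delta)\lambda\sqrt M+c\ln^{3/2}M.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}(i)]
Use~\eqref{eq:ruleA} with $\delta$ small in terms of $\eta$. Here $x=\ln(3/(\delta u))\sim z_u^2/2$. Lemma~\ref{lem:sum} gives $\Var(\dt\mid\mathcal G)\le2\kappa V/(k^2L)$, so $\dt-d\le x^{1/4}\sqrt V$ with probability tending to one on every mapping. The last term of $B_\kappa$ is $O(xRu^{-2\kappa/(L(\kappa+1))})=o(R/q(u))$. Now apply Lemma~\ref{lem:typical}, and note that
\[
\frac2k\sqrt{\frac{\kappa x}L}\,\lambda\sqrt M\sim e_1d,\qquad\frac{2\kappa\lambda\ln M}{k\,q(u)}=e_2d.
\]
The additive terms in that lemma contribute $O(u^{-2/L}\ln^2M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(i)]
For shared signs, $r^*<\infty$ means $2\beta<L$. Then $e_1+e_2\to0$ and $u^{-2/L}\ln^2M=o(M)$, so Theorem~\ref{thm:small}(i) applies. For cellwise signs use~\eqref{eq:ruleB}. Let $d>M$. By Lemma~\ref{lem:typical} and the variance bound above, with probability tending to one the first two terms of $B_j(u/3)$ sum to $d+o(d)$, and the third is $O(M^{2\beta/(L(j+1))}\lambda\ln^3M)$. This is $o(d)$ because $2\beta<L(j+1)$.
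\end{proof}

For fixed $u$, we use a central limit theorem in place of the exponential bound, in order to obtain the quantile $z_u$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i)]
Choose $p\in(0,u/3)$ with $z_{u-3p}\le(1+\eta/2)z_u$. Fix a mapping and let $\tau=\max_vD_v$. List the independent signs in a vector $\varepsilon$. Then $kL(\dt-d)=\varepsilon^\top H\varepsilon$, where $H$ has zero diagonal and each other entry is the number of counts that contain both signs. The entries of $H$ are at most $\kappa$, its row sums are at most $\kappa\tau$, and its entries sum to $LV$. Thus $\|H\|_{\rm op}\le\kappa\tau$, and the form has variance $\sigma^2=2\|H\|^2\le2\kappa LV$.

A zero-diagonal quadratic form in independent signs is asymptotically Gaussian whenever $\|H\|_{\rm op}/\sigma\to0$~\cite{dejong}. Hence there is $a=a(p)$ such that $\sigma\ge a\kappa\tau$ puts the CDF of $\varepsilon^\top H\varepsilon/\sigma$ within $p$ of $\Phi$. If $\sigma<a\kappa\tau$, we use Chebyshev's inequality instead. In either case,
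\[
kL(d-\dt)\le z_{u-3p}\,\sigma+\frac{a\kappa\tau}{\sqrt{u-2p}}
\]
except with probability $u-2p$. The bound $\tau\le R/q(p)$ and the bound~\eqref{eq:V} for $W=[M]$ each fail with probability at most $p$. So, for a constant $c$ independent of $M$ and of the mapping, the rule
\[
U=\dt+\frac{z_{u-3p}}k\sqrt{\frac{2\kappa\Vh}L}+cR
\]
is valid. Lemma~\ref{lem:typical} with small $\delta$ gives the stated margin.
\end{proof}

\section{Lower bounds from hidden load}\label{sec:load}
We now add keys whose signs nearly cancel. The rule then sees a typical array, so it must cover the added keys on typical arrays as well. We first give finite versions of this argument. We then pass to Gaussian arrays, where the sharp constant can be computed.

\subsection{Lower bounds at finite size}
A \emph{step} is an $M\times L$ array that a single key can contribute. Let $\Lambda$ be the lattice generated by differences of steps, and let $C^{[n]}$ be the count array of $n$ uniformly mapped keys. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm and $\TV$ for the total variation distance between laws.

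\begin{lemma}[Small shifts are hard to see]\label{lem:shift}
For $M\ge2k$, $n\ge1$ and $y\in\Lambda$,
\[
\TV\bigl(C^{[n]}+y,\;C^{[n]}\bigr)\le c\,\|y\|_1\sqrt{M/n}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:gauss}.

\begin{proposition}[Finite lower bounds for shared signs]\label{prop:finite}
Consider shared signs and any rule valid at risk $u$.
\begin{enumerate}[label=(\alph*)]
\item For every mapping $\mathcal G$ of $d$ keys and every even $h\ge2$, we have $\Pr(U<d+h\mid\mathcal G)\le u(2h)^{L/2}$.
\item There is $c_0=c_0(k,L)>0$ such that, if $M\ge2k$, $d>M$ and $u\le c_0$, then the extra capacity is at least $c_0u^{-2/L}/M$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Add $h$ keys on one $k$-set $T$. Peeling fails on the enlarged mapping. The new keys add the same row $y\in2\mathbb Z^L$ to each cell of $T$, and this change lies in $\Lambda$. The coordinates of $y$ are independent sums of $h$ signs. Part (a) follows from $\Pr(y=0)\ge(2h)^{-L/2}$.

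For (b), take $r=c_1\sqrt{d/M}$ with $c_1$ so small that, by Lemma~\ref{lem:shift}, every such change with $\|y\|_\infty\le r$ moves the law of $C^{[d]}$ by at most $1/4$. For even $h\ge r^2$, the local estimate for the binomial distribution gives $\Pr(\|y\|_\infty\le r)\ge(c_2r/\sqrt h)^L$. If $\Pr(U<d+h)>1/2$, validity on the enlarged mappings forces $u\ge\frac14(c_2r/\sqrt h)^L$. This means $h\ge h^*:=c_2^2r^2(4u)^{-2/L}$. For small $u$ we have $h^*\ge\max(4,2r^2)$. Choosing an even $h\in[h^*/2,h^*)$ then proves (b).
\end{proof}

For $L=1$ and $u=0.01$, part (a) with $h=1250$ gives $U\ge d+1250$ with probability at least $1/2$. In the worked example of~\cite{wu}, with $M=1024$ and $d=838$, this is an extra capacity of 149\%. The median reported there for the Skellam rule at this table size is 11.3\%.

\subsection{Reduction to Gaussian arrays}
From now on $d\ge(M/u)^6$. Let $d_1$ be the largest even integer not exceeding $d(1-M^{-2})$, and put $d_0=d-d_1$ and $\lambda_1=kd_1/M$.

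A \emph{design} is a measure $\mu$ on the $k$-subsets of $[M]$ with total mass $2\le|\mu|\le d^2$. It defines a random mapping with $d_0$ uniform keys and $2\lceil|\mu|/2\rceil$ further keys drawn independently from $\mu/|\mu|$. Let $C_\mu$ be the count array of this mapping. Let $\Sigma_\mu$ be $\sum_S\mu(S)\one_S\one_S^\top$ for shared signs, and the diagonal part of this matrix for cellwise signs. Let $G_\mu$ be an array with $L$ independent $\mathcal N(0,\Sigma_\mu)$ columns. Finally, define the randomized map
\[
\Psi(g)=[g]+C^{[d_0]},
\]
where $[g]$ is a nearest point of $2k\mathbb Z^{M\times L}$ and $C^{[d_0]}$ is drawn independently. The map $\Psi$ does not depend on $\mu$.

\begin{lemma}[Gaussian reduction]\label{lem:gauss}
Uniformly over designs, $\TV(C_\mu,\Psi(G_\mu))=o(u)$.
\end{lemma}
\begin{proof}[Proof sketch]
A Wasserstein central limit theorem couples the contribution of the design keys closely with $G_\mu$. By Lemma~\ref{lem:shift}, the $d_0$ uniform keys mask the coupling error. Appendix~\ref{app:gauss} has the full proof.
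\end{proof}

We write $\Pr_\mu$ for probabilities when the rule is given $\Psi(G_\mu)$ as its count array. The mapping of a design has at least $d_0+|\mu|>M$ keys, so it always fails. Every valid rule therefore satisfies
\begin{equation}
\Pr\nolimits_\mu\bigl(U<d_0+|\mu|\bigr)\le(1+o(1))\,u\label{eq:valid}
\end{equation}
uniformly over designs. The uniform design $\mu_0$ of mass $d_1$ produces exactly the uniform mapping of $d$ keys. So it suffices to prove the lower bounds under $\Pr_{\mu_0}$. We have
\[
\Sigma_{\mu_0}=\lambda_1\Sigma_0,\qquad\Sigma_0=(1-\gamma)I+\gamma\one\one^\top,\qquad\gamma=\frac{\kappa-1}{M-1}.
\]

\subsection{Hiding load below the largest count}
The next lemma is the classical detection threshold for a spike at an unknown position~\cite{is}. We include a short proof.

\begin{lemma}[Spikes at unknown cells]\label{lem:spike}
Fix $m\ge1$ and $\delta\in(0,1)$. Let $y_1,\dots,y_m\in\mathbb R^L$ satisfy $|y_i|^2\le2(1-\delta)\lambda_1\ln M$. Adding them to $m$ distinct, uniformly chosen rows of $G_{\mu_0}$ changes its law by $o(1)$ in total variation, uniformly in the $y_i$.
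\end{lemma}
\begin{proof}
First let $X$ have independent standard Gaussian entries, and add one vector $y$ with $|y|^2\le2(1-\delta)\ln M$ to a uniform row. The likelihood ratio is $M^{-1}\sum_v\xi_v$, where the $\xi_v=\exp(y\cdot X_v-|y|^2/2)$ are independent with mean one and $\E\xi_v^{1+\delta}\le M^{\delta-\delta^3}$. For independent centered variables and $1\le s\le2$, the inequality of von Bahr and Esseen~\cite{vbe} states that $\E|\sum Z_v|^s\le2\sum\E|Z_v|^s$. Hence
\[
\E\Bigl|M^{-1}\sum_v\xi_v-1\Bigr|^{1+\delta}\le4M^{-\delta^3}\to0.
\]
The triangle inequality extends this to $m$ vectors at independent uniform rows, and these rows are distinct with probability tending to one. Finally, $G_{\mu_0}$ is distributed as $\sqrt{(1-\gamma)\lambda_1}\,X$ plus an independent array, and $\gamma\to0$. Apply the result for $X$ with $\delta/2$.
\end{proof}

\begin{proposition}[Hidden load]\label{prop:load}
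Fix an integer $j\ge1$ with $\kappa j\le k$. Let $K=K(M)\le d$ satisfy $K/\ln M\to\infty$. If $\kappa j<k$, assume also that $K\le(M-k)/(k-j)$. Then, for $d\ge(M/u)^6$, every valid rule satisfies
\[
\limsup\Pr\Bigl(U<d+\frac{\kappa jKd_1}M\Bigr)\le\limsup\;u\Bigl[\Gamma(1+L/2)\Bigl(\frac K{\ln M}\Bigr)^{L/2}\Bigr]^j.
\]
\end{proposition}
\begin{proof}
Let $T$ be a set of $\kappa j$ cells. If $\kappa j=k$, let $\mu$ be $\mu_0$ plus an atom of mass $K\lambda_1$ at $T$. If $\kappa j<k$, the signs are cellwise, and we take
\[
\mu=\Bigl(1-\frac{K(k-j)}{M-k}\Bigr)\mu_0+K\lambda_1\frac{M-j}{M-k}\,\nu_T,
\]
where $\nu_T$ is the uniform probability on $k$-sets containing $T$. In both cases the sets containing a given cell have total mass $(1+K)\lambda_1$ if the cell is in $T$, and $\lambda_1$ otherwise. Hence $d_0+|\mu|=d+\kappa jKd_1/M$.

The array $G_\mu$ is distributed as $G_{\mu_0}$ plus an independent array supported on $T$. For cellwise signs, the rows on $T$ of the latter are $j$ independent $\mathcal N(0,K\lambda_1I_L)$ vectors. For shared signs $j=1$, and they are $k$ copies of one such vector. These vectors satisfy the bound of Lemma~\ref{lem:spike} with probability
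\[
p_\delta=\Pr\Bigl(\chi_L^2\le\frac{2(1-\delta)\ln M}K\Bigr)^j\sim\Bigl[\frac{((1-\delta)\ln M/K)^{L/2}}{\Gamma(1+L/2)}\Bigr]^j.
\]
Let $\mathcal E=\{U<d_0+|\mu|\}$. Averaging~\eqref{eq:valid} over a uniform $T$ and applying Lemma~\ref{lem:spike}, we obtain
\[
(1+o(1))\,u\ge p_\delta\bigl(\Pr\nolimits_{\mu_0}(\mathcal E)-o(1)\bigr).
\]
Divide by $p_\delta$, take the upper limit, and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:low2}]
For $t'\in(t,1)$, apply Proposition~\ref{prop:load} with $j=1$ and $K=2t'\ln M/q(u)$. For cellwise signs, $K=t'e_2M=o(M)$ is admissible. We have $\kappa Kd_1/M=t'e_2d_1>te_2d$ for large $M$, and the right side of the proposition equals $(t')^{L/2}$. Let $t'$ decrease to $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(ii)]
If $j=0$, then $r<1$ and $\Pr(U\le rd)\le u\to0$. If $1\le\kappa j<k$, take $K=(M-k)/(k-j)$, so that $d+jKd_1/M\sim r^*d$. If $\kappa j\ge k$, take $K=rM$ and use $k/\kappa$ in place of $j$, so that the threshold in Proposition~\ref{prop:load} exceeds $rd$. In these two cases the index $j'$ that we use satisfies $1\le j'\le2\beta/L$. The bound in the proposition is then $O\bigl(M^{-\beta}(M/\ln M)^{j'L/2}\bigr)$, which tends to zero.
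\end{proof}

\section{Lower bounds from hidden blocks}\label{sec:blocks}
We now prove the lower bounds that involve $e_1$. For shared signs, we use a mapping that inflates the variance of $\dt$ while leaving almost every cell with its usual mean degree.

\subsection{Blocks that cannot be reliably detected}
For shared signs, fix disjoint sets $W_1,\dots,W_k$ of $n=\lfloor M/k\rfloor$ cells each. Draw independent uniform bijections $\pi_s:[n]\to W_s$, and form the blocks $T_i=\{\pi_1(i),\dots,\pi_k(i)\}$. Let $\nu$ give mass $\lambda_1$ to each block. For cellwise signs, simply let $\nu=\mu_0$. In both cases
\[
\Sigma_\nu=\lambda_1P,\qquad\operatorname{rank}P\le M/\kappa,\qquad|\nu|=d_1(1-O(1/M)),
\]
where $P=\sum_i\one_{T_i}\one_{T_i}^\top$ or $P=I$, respectively. For fixed $\rho\in(0,1)$ and $w\in[0,1]$, define
\[
\mu(w)=(1-\rho)\mu_0+(\rho+w)\nu,\qquad\Sigma_\rho=(1-\rho)\Sigma_0+\rho P.
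\]
Then $\Sigma_{\mu(w)}=\lambda_1(\Sigma_\rho+wP)$ and $d_0+|\mu(w)|=(1+w)d+O(d/M)$. Probabilities $\Pr_{\mu(w)}$ include the choice of blocks, and~\eqref{eq:valid} still holds by averaging.

Two sequences of laws are \emph{mutually contiguous} if they have the same sequences of events of vanishing probability. This property is preserved when the same randomized map is applied to both.

\begin{lemma}[Contiguity of hidden blocks]\label{lem:contig}
For fixed $\rho\in(0,1)$, the laws of $G_{\mu(0)}$ and $G_{\mu_0}$ are mutually contiguous.
\end{lemma}
\begin{proof}[Proof sketch]
For cellwise signs the laws are equal. For shared signs, reveal the common Gaussian component of each block, but not its cells. Up to a perturbation of bounded Kullback--Leibler divergence, the rows in each $W_s$ are then a noisy, shuffled copy of these components. This is the broken sample problem of Bai and Hsing~\cite{bh}. Its likelihood ratio has bounded second moment and a positive limit in distribution. Appendix~\ref{app:contig} has the full proof.
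\end{proof}

\subsection{The factor $\sqrt\kappa$ is necessary}
\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii)]
Suppose that along a subsequence, $U\le\dt+(1-\eta)e_1d$ with probability tending to one under $\Pr_{\mu_0}$. By Lemma~\ref{lem:contig}, the same holds under $\Pr_\mu$ for $\mu=\mu(0)$.

We have $\|\Psi(G_\mu)-G_\mu\|=O_p(\sqrt{d_0}+\sqrt M)=O_p(\sqrt d/M)$ and $\|G_\mu\|=O_p(\sqrt d)$. Hence $\dt=\|G_\mu\|^2/(kL)+O_p(d/M)$. The eigenvalues of $\Sigma_\rho$ are at most $k$ and do not depend on the choice of blocks. The sum of their squares is $\|\Sigma_\rho\|^2\sim M(1+(\kappa-1)\rho^2)$. So the weighted chi-square variable $\|G_\mu\|^2/(kL)$ is asymptotically Gaussian, with mean $|\mu|$ and variance
\[
\frac{2\lambda_1^2\|\Sigma_\rho\|^2}{k^2L}\sim\frac{2d^2}{LM}\bigl(1+(\kappa-1)\rho^2\bigr).
\]
It follows that, along the subsequence,
\[
\liminf\Pr\nolimits_\mu(U<|\mu|)\ge\Phi\Bigl(-(1-\eta)z_u\sqrt{\frac\kappa{1+(\kappa-1)\rho^2}}\Bigr).
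\]
For $\rho$ close to one this exceeds $u$, contradicting~\eqref{eq:valid}.
\end{proof}

For vanishing $u$ we place additional keys on the blocks. They change the covariance in only $M/\kappa$ directions, so they are hard to detect even when the blocks are known.

\begin{proof}[Proof of~\eqref{eq:low1}]
Let $\mathcal E=\{U\le d+(1-\eta)e_1d\}$, $\rho=1-\eta/4$ and $w=(1-\eta/2)e_1$. Suppose that $\Pr_{\mu_0}(\mathcal E)$ does not tend to zero. By Lemma~\ref{lem:contig}, $\Pr_{\mu(0)}(\mathcal E)\ge c_1>0$ along a subsequence.

Condition on the blocks. Since $\Sigma_\rho\succeq\rho P$, the matrix $w\Sigma_\rho^{-1/2}P\Sigma_\rho^{-1/2}$ has at most $M/\kappa$ nonzero eigenvalues, each at most $w/\rho$. The log likelihood ratio $Z$ of $G_{\mu(0)}$ against $G_{\mu(w)}$ is therefore, under $\Pr_{\mu(0)}$, a sum of at most $LM/\kappa$ independent terms
\[
\tfrac12\ln(1+a)-\frac{a\,g^2}{2(1+a)},\qquad0\le a\le w/\rho,\quad g\sim\mathcal N(0,1).
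\]
Each term has mean at most $a^2/4$ and variance at most $a^2/2$. So $Z$ has mean at most $\Xi$ and variance at most $2\Xi$, where
\[
\Xi=\frac{LMw^2}{4\kappa\rho^2}=\theta\,\frac{z_u^2}2\le\theta\ln\frac1u,\qquad\theta=\Bigl(\frac{1-\eta/2}{1-\eta/4}\Bigr)^2<1.
\]
Chebyshev's inequality gives $\Pr_{\mu(0)}(Z>\Xi+\sqrt{4\Xi/c_1})\le c_1/2$, for every choice of blocks. Changing measure on the joint law of the blocks, the array and the rule's output, we get
\[
\Pr\nolimits_{\mu(w)}(\mathcal E)\ge\frac{c_1}2\exp\bigl(-\Xi-\sqrt{4\Xi/c_1}\bigr)\ge u^{\theta+o(1)}.
\]
Since $Me_1\to\infty$, the event $\mathcal E$ implies $U<d_0+|\mu(w)|$ for large $M$. This contradicts~\eqref{eq:valid}.
\end{proof}

\section{Related work}\label{sec:related}
\paragraph{Sizing from a failed IBLT.}
Wu et al.~\cite{wu-self} introduced the self-sizing protocol, and Wu~\cite{wu-bias} analyzed how failure biases its estimate near the peeling threshold. The closest work is~\cite{wu}, from which we take the shared-sign encoding, the estimate $\dt$ and the extension to $L$ counts. Its Gaussian and Skellam rules assume a uniform mapping. Its Appendix~F.6 gives two guarantees that do not: the doubled estimate described in Section~\ref{sec:intro}, and an exact test based on the $L$ column sums. The accuracy of neither improves with $M$. Our rules keep this guarantee and have extra capacity of order $M^{-1/2}$ at fixed risk, for large $d$.

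\paragraph{Random-sign sketches and norm estimation.}
Random signs for second-moment estimation come from AMS~\cite{ams} and Hutchinson~\cite{hutch}. Independent signs in the several cells of a key are the usual choice in CountSketch~\cite{ccf} and in sparse Johnson--Lindenstrauss transforms~\cite{kn}. What we add is the separation between the two encodings, and the choice of signs itself is not new. In small-sample norm estimation, rank-one matrices are known to be the worst case for underestimation~\cite{ekn}. Bujanovi\'c and Kressner~\cite{bk} note that exact cancellation obstructs multiplicative upper bounds from a Rademacher vector, and Proposition~\ref{prop:finite}(a) uses the same effect. Our rules can inspect each cell, so hidden load must stay below the largest ordinary count. This accounts for the factor $\ln M/M$ in $e_2$.

\paragraph{Confidence bounds and shuffled samples.}
Requiring coverage over a large class while measuring length at one member is a standard formulation in nonparametric statistics~\cite{low}, where lower bounds also use mixtures of alternatives. Our block construction relies on the second moment for broken samples, computed by Bai and Hsing~\cite{bh} and extended to general spaces by Jiao, Wu and Xu~\cite{jwx}. We identify the limiting likelihood ratio by matching second moments, as in small subgraph conditioning~\cite{janson}.

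\section{Discussion and conclusion}\label{sec:conclusion}
Unbiasedness on every mapping can be strengthened to risk control on every mapping. At fixed risk and in deep overload, this multiplies the margin of the shared-sign table by $\sqrt k$. Cellwise signs remove that factor with no change to the cells or to peeling. At small risk, hidden load becomes the main cost under both encodings, and it determines how many counts a cell needs.

The lower bounds concern rules that read the counts stored in the cells. A separate estimator with its own secret, fully random hashing is outside their scope. The sharp lower bounds are proved for $d\ge(M/u)^6$, which is enough to limit any guarantee that is uniform in $d$. Below this range we have only Proposition~\ref{prop:finite}. Our rules are valid at every size, but we have not optimized their lower-order terms, and they are conservative on small tables.

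We leave three questions open. The first is whether the sharp lower bounds hold as soon as $d$ exceeds $M$ by a polylogarithmic factor. The second is the exact cost in the window where $e_1$ and $e_2$ are comparable. The third is how much a valid rule can gain at bounded load from the keys that peeling recovers before it stalls.

\begin{thebibliography}{99}
\bibitem{ams} N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.} 58, 1999.
\bibitem{bh} Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probab. Theory Related Fields} 131, 2005.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bk} Z.~Bujanovi\'c and D.~Kressner. Norm and trace estimation with random rank-one vectors. arXiv:2004.06433, 2020.
\bibitem{ccf} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.} 312, 2004.
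\bibitem{dejong} P.~de~Jong. A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 1987.
\bibitem{ekn} E.~N.~W.~Epperly, D.~Kressner and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
\bibitem{eguv} D.~Eppstein, M.~T.~Goodrich, F.~Uyeda and G.~Varghese. What's the difference? Efficient set reconciliation without prior context. \emph{SIGCOMM}, 2011.
\bibitem{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{glss} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 2015.
\bibitem{gm} M.~T.~Goodrich and M.~Mitzenmacher. Invertible Bloom lookup tables. \emph{Allerton}, 2011.
\bibitem{hutch} M.~F.~Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.} 19, 1990.
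\bibitem{is} Yu.~I.~Ingster and I.~A.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{janson} S.~Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4, 1995.
\bibitem{jwx} S.~Jiao, Y.~Wu and J.~Xu. The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.
\bibitem{jp} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11, 1983.
\bibitem{kn} D.~M.~Kane and J.~Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM} 61, 2014.
\bibitem{low} M.~G.~Low. On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 1997.
\bibitem{vbe} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
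\bibitem{wu-bias} M.~Wu. Decoding failure biases IBLT count measurements: a Gaussian-selection law at the peeling threshold. arXiv:2610.21418, 2026.
\bibitem{wu} M.~Wu. Random-sign IBLTs: calibration-free self-sizing after decoding failure. arXiv:2610.41211, 2026.
\bibitem{wu-self} M.~Wu, J.~Qi, Z.~Ye, C.~Luo, S.~Lu and Z.~Wei. IBLTs measure before they decode: self-sizing set reconciliation for database consistency verification. arXiv:2608.26537, 2026.
\bibitem{zhai} A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 2018.
\end{thebibliography}

\appendix
\section{Typical values after failure}\label{app:typical}
\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Fix $\zeta>0$, small in terms of $\delta$.

\emph{The mapping.} Let $Y$ be a sum of independent or negatively associated variables in $[0,a]$. Bernstein's inequality gives $Y\le(1+\zeta)\E Y+ca\ln M$, except with probability $M^{-k-2}$. We apply this first to each degree, and get $D_v\le\bar D:=\lceil(1+\zeta)\lambda+c\ln M\rceil$.

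The indicators of a uniform $k$-subset are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables~\cite{jp}. So the bound also applies to $\sum_vf(\min(D_v,\bar D))$ with $f(D)=D(D-1)$, whose mean is at most $\E V\le\lambda^2M$. Except with probability $(M+1)M^{-k-2}$, we therefore have
\[
\max_vD_v\le\bar D,\qquad V\le(1+\zeta)\lambda^2M+c\bar D^2\ln M.
\]
Since $\Pr(F)\ge\Pr(S_1=S_2)\ge M^{-k}$, these bounds hold given $F$ with probability $1-O(1/M)$.

\emph{The signs.} Fix such a mapping. Sums of signs are sub-Gaussian, so $\E\exp(\theta|C_v|^2/(2\bar D))\le(1-\theta)^{-L/2}$ for $0<\theta<1$. Take $\theta=(1+\zeta/2)/(1+\zeta)$. A union bound gives $\max_v|C_v|^2\le2(1+\zeta)\bar D\ln M$, except with probability $O(M^{-\zeta/2})$. This yields the bound on $R$.

By Lemma~\ref{lem:sum} and~\eqref{eq:eighth}, $\Var\Vh\le24\kappa\bar D^2V$. Chebyshev's inequality gives $\sqrt{\Vh}\le\sqrt V+\bar D\sqrt{\ln M}$, except with probability $O(1/\ln M)$. Finally, $\bar D\sqrt{\ln M}=o(\lambda\sqrt M)+O(\ln^{3/2}M)$. All these estimates are uniform in $d$.
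\end{proof}

\section{Shifts of the count array and the Gaussian reduction}\label{app:gauss}
\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Write $\Delta(y)=\TV(C^{[n]}+y,C^{[n]})$. This function is symmetric and subadditive. We use the fact that, in a fixed lattice with a fixed finite generating set, every vector $y$ is a sum of $O(\|y\|_1)$ generators and their negatives.

\emph{Moving one row.} Let $y=(\one_v-\one_w)\sigma^\top$ with $v\ne w$ and $\sigma\in\{\pm1\}^L$. Call a step \emph{movable} if its rows $(v,w)$ equal $(\sigma,0)$ or $(0,\sigma)$. A uniform step is movable with probability
\[
p=2^{1-L}\frac{k(M-k)}{M(M-1)}\ge\frac{2^{-L}k}M.
\]
Condition on everything except which of the two alternatives each movable step takes. These choices are independent and fair. If $N$ steps are movable, adding $y$ shifts a $\mathrm{Bin}(N,1/2)$ variable by one. This changes its law by its largest atom, which is at most $(N+1)^{-1/2}$. Since $\E(N+1)^{-1}\le1/(np)$, we get $\Delta(y)\le c\sqrt{M/n}$.

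\emph{Arrays whose rows sum to zero.} Let $\Lambda_0\subseteq\mathbb Z^L$ be the lattice generated by $\{\pm1\}^L$. All rows of elements of $\Lambda$ lie in $\Lambda_0$. If the rows $y_v$ of $y\in\Lambda$ sum to zero, then $y=\sum_{v\ne1}(\one_v-\one_1)y_v^\top$ is a sum of $O(\|y\|_1)$ moves of the first kind. The lemma thus holds for such $y$.

\emph{Differences of steps.} Let $\mathrm{tot}(a)\in\mathbb Z^L$ be the sum of the rows of $a$. For a uniform step, it ranges over a finite set independent of $M$, and each value has probability at least $2^{-kL}$. Fix a step $a$, and let $a^*$ be an independent uniform step conditioned on $\mathrm{tot}(a^*)=\mathrm{tot}(a)$.

Insert $a^*$ at a uniform position among $n$ uniform steps. The resulting sequence has density $N/\E N$ with respect to $n+1$ uniform steps, where $N$ now counts the steps with total $\mathrm{tot}(a)$. Hence $\TV(C^{[n]}+a^*,C^{[n+1]})\le c/\sqrt n$. The rows of $a-a^*$ sum to zero, and $\|a-a^*\|_1\le2kL$. So $C^{[n]}+a$ is within $c\sqrt{M/n}$ of $C^{[n+1]}$, for every step $a$. Therefore $\Delta(a-a')\le c\sqrt{M/n}$ for all steps $a,a'$.

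\emph{General shifts.} For $y\in\Lambda$, the vector $\mathrm{tot}(y)$ lies in the fixed lattice generated by the vectors $\mathrm{tot}(a-a')$. Subtracting $O(\|y\|_1)$ differences of steps from $y$ thus leaves an element of $\Lambda$ of norm $O(\|y\|_1)$ whose rows sum to zero. Subadditivity completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
\emph{The lattice.} The negative of a step is a step, so a sum of an even number of steps lies in $\Lambda$. Flipping one column of a step with all signs positive shows that $\Lambda$ contains the array with one column $2\one_S$ and all other columns zero, for each $k$-set $S$. For a $(k+1)$-set $W$ containing $v$,
\[
k\one_v=\sum_{S\subset W,\ |S|=k}\one_S-k\one_{W\setminus\{v\}}.
\]
Hence $2k\mathbb Z^{M\times L}\subseteq\Lambda$.

\emph{The coupling.} We use Zhai's theorem~\cite{zhai}. If $X_1,\dots,X_n$ are iid centered vectors in $\mathbb R^m$ of norm at most $a$, then $\sum_iX_i$ is within quadratic Wasserstein distance $5a\sqrt m\,(1+\ln n)$ of the centered Gaussian with the same covariance.

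Let $C'$ be the contribution of the $n=2\lceil|\mu|/2\rceil$ design keys. We take $m=ML$ and $a=\sqrt{kL}$, and the matching Gaussian is $\sqrt{n/|\mu|}\,G_\mu$. Its mean squared distance from $G_\mu$ is $kL(\sqrt n-\sqrt{|\mu|})^2\le2kL$. Rounding changes each entry by at most $k$. Since $n\le d^2+2$, there is a coupling with
\[
\E\bigl\|C'-[G_\mu]\bigr\|_1\le cM\ln d,
\]
and this difference always lies in $\Lambda$.

\emph{Masking the error.} Add an independent copy of $C^{[d_0]}$ to both arrays. By Lemma~\ref{lem:shift} and $d_0\ge d/M^2$,
\[
\TV(C_\mu,\Psi(G_\mu))\le cM^{5/2}d^{-1/2}\ln d\le cM^{5/2}d^{-0.45}\le cM^{-0.2}u^{2.7}=o(u).\qedhere
\]
\end{proof}

\section{Contiguity of hidden blocks}\label{app:contig}
\begin{proof}[Proof of Lemma~\ref{lem:contig}]
Only shared signs need an argument. Divide both arrays by $\sqrt{\lambda_1}$.

\emph{Simplifying the covariances.} Suppose two covariance matrices have spectra in a fixed compact subset of $(0,\infty)$ and are at Frobenius distance $O(1)$. Then the corresponding Gaussians have bounded Kullback--Leibler divergence in both directions. By convexity this bound survives mixing over the blocks, and it implies mutual contiguity.

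Let $\Sigma^*$ have unit diagonal, entry $\rho$ for distinct cells of the same block, and zeros elsewhere. Both $\|\Sigma_0-I\|$ and $\|\Sigma_\rho-\Sigma^*\|$ are $O(1)$, because $\gamma=O(1/M)$ and fewer than $k$ cells lie outside the blocks. All four spectra lie in $[(1-\rho)(1-\gamma),k]$. So we may replace $\Sigma_0$ by $I$ and $\Sigma_\rho$ by $\Sigma^*$.

\emph{Revealing the common components.} We realize covariance $\Sigma^*$ by the rows
\[
X_{\pi_s(i)}=\sqrt\rho\,\theta_i+\sqrt{1-\rho}\,\xi_{s,i}.
\]
Here the $\theta_i$, the $\xi_{s,i}$ and the rows outside the blocks are independent standard Gaussians in $\mathbb R^L$. Let $\mathbb P$ be the joint law of $(\theta,X)$. Let $\mathbb Q$ be the law under which all $\theta_i$ and all rows are independent standard Gaussians. It suffices to prove that $\mathbb P$ and $\mathbb Q$ are mutually contiguous.

Given $\theta$, the groups $W_s$ are independent. Hence $d\mathbb P/d\mathbb Q=\prod_{s=1}^k\mathcal L_s$, where $\mathcal L_s$ is the likelihood ratio of $\theta$ and the rows in $W_s$.

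\emph{The second moment.} Each $\mathcal L_s$ is the likelihood ratio of a broken sample of $n$ pairs. We use the following result~\cite[Theorem~1 and Remark~1]{jwx}, due to Bai and Hsing~\cite{bh} for real-valued samples. Suppose the likelihood ratio kernel of one pair has singular values $1,\sigma_1,\sigma_2,\dots$ with $\sup_i\sigma_i<1$ and $\sum_i\sigma_i^2<\infty$. Then $\E_{\mathbb Q}\mathcal L_s^2\to\prod_i(1-\sigma_i^2)^{-1}$.

In our case the singular functions are the orthonormal Hermite polynomials $h_\alpha$, for $\alpha\in\mathbb Z_{\ge0}^L$. The singular values are $\rho^{|\alpha|/2}$, where $|\alpha|$ is the total degree. Thus
\[
\E_{\mathbb Q}\mathcal L_s^2\to\Pi:=\prod_{\alpha\ne0}(1-\rho^{|\alpha|})^{-1}<\infty.
\]
Since $\E_{\mathbb P}\mathcal L_s=\E_{\mathbb Q}\mathcal L_s^2$, the product of the $k$ ratios is bounded in $\mathbb P$-probability. So events of vanishing $\mathbb Q$-probability have vanishing $\mathbb P$-probability.

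\emph{A positive limit.} Fix $s$. For $\alpha\ne0$ put
\[
Y_\alpha=n^{-1/2}\Bigl(\sum_{i\le n}h_\alpha(\theta_i),\ \sum_{v\in W_s}h_\alpha(X_v)\Bigr).
\]
These sums ignore the shuffle, so the multivariate central limit theorem applies under both laws. Under $\mathbb Q$, any finitely many $Y_\alpha$ converge to independent standard Gaussian pairs $Y_\alpha^\infty$. Under $\mathbb P$, they converge to independent Gaussian pairs with unit variances and correlations $\rho^{|\alpha|/2}$.

Let $\ell_\alpha$ be the density ratio of these two limits for one pair, evaluated at $Y_\alpha^\infty$. The $\ell_\alpha$ are independent and positive, with mean one and second moment $(1-\rho^{|\alpha|})^{-1}$. Their product therefore converges almost surely and in mean square to a variable $\ell$ with $\E\ell=1$ and $\E\ell^2=\Pi$. The event $\{\ell=0\}$ is a tail event, so $\ell>0$ almost surely.

Let $g$ be a bounded continuous function of finitely many pairs. Then
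\[
\E_{\mathbb Q}\bigl(\mathcal L_s-g(Y)\bigr)^2=\E_{\mathbb Q}\mathcal L_s^2-2\,\E_{\mathbb P}\,g(Y)+\E_{\mathbb Q}\,g(Y)^2\longrightarrow\E\bigl(\ell-g(Y^\infty)\bigr)^2.
\]
Such functions approximate $\ell$ arbitrarily well in mean square. Hence $\mathcal L_s$ converges in distribution to $\ell$ under $\mathbb Q$. Each $\mathcal L_s$, and so also their product, is bounded away from zero in $\mathbb Q$-probability. Events of vanishing $\mathbb P$-probability therefore have vanishing $\mathbb Q$-probability.
\end{proof}

\end{document}
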